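# The Price of a Unifying Generator Loss Function for Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veiner, Alajaji and Gharesifard showed that the generator loss of their $\mathcal L_\alpha$-GAN, evaluated at the optimal discriminator, is a Jensen-$f$-divergence. Training, however, holds the discriminator fixed while the generator moves. We determine how closely the resulting equilibria minimize that divergence. The worst-case approximation factor is characterized by a scalar inequality and is approached on three-point sample spaces. It equals $\alpha^2/(2\alpha-1)$ for the $(1,\alpha)$-GAN with $1/2<\alpha\le1$. For the shifted least $k$th-order GAN (SL$k$GAN) with $k\ge2$, we compute it exactly, and it exceeds $2^k-1$. Changing the loss does not remove this growth. A single example forces a factor $(1+o(1))2^k/(ek^3)$ on all admissible losses simultaneously, and this bound is optimal, including its constant. We also find the exact amount of model error at which SL$k$GAN can discard a given fraction of the data.

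## 1. Introduction

A generative adversarial network (GAN) [5] fits a generator distribution $Q$ to a data distribution $P$ with the help of a discriminator. In the original system (VanillaGAN), both networks share one objective, whose value at the optimal discriminator is the Jensen-Shannon divergence (JSD) up to constants. Many later systems give the generator its own objective. These dual-objective systems include the least squares GAN (LSGAN) [8], the least $k$th-order GAN (L$k$GAN) [2] and the $(\alpha_D,\alpha_G)$-GAN [15, 16].

Veiner *et al.* [14] placed several of these systems in one framework, the $\mathcal L_\alpha$-GAN. They substitute the optimal discriminator into a symmetric generator loss and obtain a Jensen-$f$-divergence. This describes a generator that anticipates the discriminator's response. In the training algorithms of [14], as in standard practice, the generator instead responds to the current discriminator. The difference matters when the generator cannot represent $P$ exactly.

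It is known that the two procedures can differ. Poole *et al.* [10] asked how mismatched objectives behave when the generator lacks capacity. Arjovsky and Bottou [1] and Shannon *et al.* [13] identified the divergence that non-saturating training descends, and [13] shows experimentally that its fixed points differ from those of VanillaGAN. Franceschi *et al.* [4] also point out the effect of holding the discriminator fixed, and Yi *et al.* [17] associate an $f$-divergence with every smooth increasing generator objective. These works identify a second divergence. To our knowledge, none determines how much is lost in the first.

Our aim is to find the best guarantee that the theorem of [14] can be strengthened to give at equilibrium. We call the worst ratio between the divergence at an equilibrium and the least divergence available to the generator the *price* of the loss. Table 1 summarizes the results. The last row is a limit on the whole framework, since it allows the loss to be redesigned for the divergence at hand.

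**Table 1.** Prices. The constant $m_k\in[1-\frac1{k(k+1)},1)$ is defined in Theorem 4.

| System | Price |
|---|---|
| VanillaGAN | $1$ |
| $(1,\alpha)$-GAN, $\frac12<\alpha\le1$ | $\alpha^2/(2\alpha-1)$ |
| $(\alpha_D,\alpha_G)$-GAN, $\alpha_D\ge1$, $\frac{\alpha_D}2<\alpha_G\le\alpha_D$ | $\alpha_G^2/(\alpha_D(2\alpha_G-\alpha_D))$ |
| $(1,\alpha)$-GAN, $\alpha>1$ | in $(1,\,3-2/\alpha]$ |
| SL$k$GAN, $k=1$ | $1/(4\sqrt2-5)\approx1.52$ |
| SL$k$GAN, $k\ge2$ | $(2^k-1)/m_k$ |
| Best admissible loss for the SL$k$GAN divergence | $(1+o(1))\,2^k/(ek^3)$ |

The price is an analogue of the price of anarchy [7]. Bounding such ratios through pointwise inequalities is an idea from selfish routing [3, 11], and its relation to duality appears in [9]. Our reduction to a few sample points is in the spirit of Harremoës and Vajda [6].

Section 2 recalls the framework. Section 3 characterizes the price (Theorem 1), proves a lower bound common to all losses (Theorem 2), and applies both to the systems above (Theorems 3–5). Section 4 gives a sharp example of mode collapse, and Section 5 concludes.

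## 2. Preliminaries

As in [14], distributions have densities with a common support. Finite sample spaces are included through piecewise constant densities. For generator distributions $Q,Q'$ we write $r=q/p$ and $r'=q'/p$, and $\mathbb E$ denotes expectation under $P$. A convex function is *strictly convex at* a point if it is not affine on any neighbourhood of that point.

**Definition 1** [14]. Let $f:[0,2]\to\mathbb R$ be continuous, convex and strictly convex at $1$, with $f(1)=0$. The **Jensen-$f$-divergence** is
$$\mathrm{JD}_f(P\|Q)=\tfrac12\,\mathbb E\,\phi_f(r),\qquad \phi_f(r)=\frac{1+r}{2}\left[f\Big(\frac{2r}{1+r}\Big)+f\Big(\frac{2}{1+r}\Big)\right].$$

The function $\phi_f$ is convex [14, Remark 1], is positive except at $1$, and satisfies $\phi_f(r)=r\phi_f(1/r)$. Consequently,
$$\lim_{r\to\infty}\phi_f(r)/r=\phi_f(0),\qquad \phi_f(r)\le\phi_f(0)\,|r-1|. \tag{1}$$

**Definition 2** [14]. Let $\mathcal L(1,t)=\mathcal L(0,1-t)=\ell(t)\ge0$. We call $\mathcal L$ **admissible** if $t\ell(t)$, given the value $0$ at $t=0$, is continuous and concave on $[0,1]$ and strictly concave at $1/2$. The generator loss is
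$$V(D,Q)=-\mathbb E_P\,\ell(D)-\mathbb E_Q\,\ell(1-D).$$

The definition in [14] also permits $t\ell(t)$ to be convex. The coefficient of the divergence is then negative, so $Q=P$ maximizes the generator's loss. We leave that case out.

**Proposition 1** [14, Theorem 1]. *Let $\mathcal L$ be admissible, and let $D_Q=p/(p+q)$ be the optimal canonical discriminator. Then*
$$V(D_Q,Q)=2\,\mathrm{JD}_f(P\|Q)-2\ell(\tfrac12),\qquad f(u)=u\big(\ell(\tfrac12)-\ell(\tfrac u2)\big).$$

It is convenient to describe a loss by its **score**
$$\psi(r)=\ell(\tfrac12)-\ell\Big(\frac r{1+r}\Big).$$
Direct substitution gives
$$\phi_f(r)=r\psi(r)+\psi(1/r),\qquad V(D_Q,Q')-V(D_Q,Q)=\mathbb E[\psi(r)(r'-r)]. \tag{2}$$

**Lemma 1.** *A function $\psi$ is the score of an admissible loss if and only if $\hat\psi(z)=\psi(1/z)$ is convex on $(0,\infty)$, is strictly convex at $1$, and satisfies*
$$\hat\psi(1)=0,\qquad \hat\psi(0+)<\infty,\qquad \lim_{z\to\infty}\hat\psi(z)/z=0.$$
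*Every such $\hat\psi$ is nonincreasing.*

**Proof.** The functions $f$ and $\hat\psi$ are related by
$$\hat\psi(z)=\tfrac{1+z}2\,f\big(\tfrac2{1+z}\big),\qquad f(u)=u\,\hat\psi\big(\tfrac2u-1\big).$$
Both transformations send affine functions to affine functions and commute with suprema. They therefore preserve convexity, and also strict convexity at $1$. The three displayed conditions correspond to $f(1)=0$, $f(2-)<\infty$ and $f(0+)=0$. A convex function with limiting slope $0$ is nonincreasing, so $\ell(t)=\hat\psi(0+)-\hat\psi(1/t-1)$ is a nonnegative loss with score $\psi$. ∎

## 3. Main Results

We let the loss and the divergence vary independently. From now on:

- A **score** is a continuous nondecreasing function $\psi\not\equiv0$ on $(0,\infty)$ that is bounded above, with $\psi(1)=0$ and $r\psi(r)\to0$ as $r\to0$.
- A **target** is a continuous function $\phi$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $0<\phi(r)\le C(1+r)$ for some $C$ and all $r\ne1$.

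By Lemma 1, every admissible loss has a score in this sense. The function $\phi_f$ is a target whenever it is differentiable at $1$.

**Definition 3.** Let $\mathcal G$ be a class of generator distributions. A member $Q$ is an **equilibrium** if
$$\mathbb E[\psi(r)(r'-r)]\ge0\qquad\text{for all }Q'\in\mathcal G. \tag{3}$$
The **price** $\rho(\psi,\phi)$ is the least $\rho\ge1$ such that $\mathbb E\phi(r)\le\rho\,\mathbb E\phi(r')$ for every $P$, every $\mathcal G$, every equilibrium $Q$ and every $Q'\in\mathcal G$. It is infinite if there is no such number. For an admissible loss that is differentiable at $1/2$, we write $\rho(\mathcal L)=\rho(\psi,\phi_f)$, with $f$ as in Proposition 1.

The expectation in (3) is well defined in $[-\infty,\infty)$. By (2), condition (3) says that $(D_Q,Q)$ is a Nash equilibrium. Multiplying $\psi$ or $\phi$ by a positive constant does not change the price.

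Our lower bounds will not depend on a poor initialization or on a choice among equilibria. Call a triple $(P,Q,Q')$ on three points a **trap** if $\mathbb E[\psi(r)(r'-r)]>0$.

**Lemma 2.** *Given a trap, let $\mathcal G$ consist of the mixtures $Q_\theta=(1-\theta)Q+\theta Q'$, $\theta\in[0,1]$. Then $Q$ is the only equilibrium. If exact discriminator updates alternate with projected gradient steps of fixed size in $\theta$, the generator reaches $Q$ in finitely many steps from every initialization.*

**Proof.** The generator's gradient at $\theta$ is
$$g(\theta)=\mathbb E\big[\psi\big(r+\theta(r'-r)\big)(r'-r)\big].$$
Since $\psi$ is nondecreasing, $g(\theta)\ge g(0)>0$. Both claims follow. ∎

Our first theorem reduces the price to an inequality in two real variables.

**Theorem 1.** *Let $\psi$ be a score, $\phi$ a target, and $0<\kappa\le1$. Then $\rho(\psi,\phi)\le1/\kappa$ if and only if there is $c\ge0$ such that*
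$$\kappa\,\phi(r)+c\,\psi(r)(s-r)\le\phi(s)\qquad\text{for all }r,s>0. \tag{4}$$
*If there is no such $c$, then some trap satisfies $\kappa\,\mathbb E\phi(r)>\mathbb E\phi(r')$.*

**Proof.** If (4) holds, set $s=r'$, take expectations and use (3).

Suppose that no $c$ satisfies (4). Let $K\subset\mathbb R^2$ be the convex cone generated by the vectors
$$v(r,s)=\big(\psi(r)(s-r),\ \kappa\phi(r)-\phi(s)\big).$$
We claim that $K$ meets the open positive quadrant. Otherwise, separation gives a nonzero pair $(c,d)$ with $c,d\ge0$ and $cv_1+dv_2\le0$ on $K$. Since $v_1$ takes positive values, $d>0$. Dividing by $d$ then gives (4), a contradiction.

By Carathéodory's theorem for cones, some combination $w_1v(r_1,s_1)+w_2v(r_2,s_2)$ with $w_1,w_2>0$ has both coordinates positive. For small $\varepsilon>0$, set
$$P=(\varepsilon w_1,\ \varepsilon w_2,\ 1-\varepsilon w_1-\varepsilon w_2),\qquad r=(r_1,r_2,r_3),\qquad r'=(s_1,s_2,s_3),$$
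where $r_3$ and $s_3$ are fixed by $\mathbb Er=\mathbb Er'=1$. Both equal $1+O(\varepsilon)$. Since $\psi$ is continuous and $\psi(1)=\phi(1)=\phi'(1)=0$, we have $v(r_3,s_3)=o(\varepsilon)$. Both coordinates of $\mathbb E\,v(r,r')$ are therefore positive for small $\varepsilon$. This is the required trap, and Lemma 2 gives $\rho>1/\kappa$. ∎

Recall that a loss is *proper* if, for each $t_0\in(0,1)$, the risk $t_0\ell(t)+(1-t_0)\ell(1-t)$ is minimized at $t=t_0$ [12]. Sufficiency in part (ii) below is the familiar zero-sum case.

**Corollary 1.**

*(i) Let $\phi_f$ be differentiable. Some admissible loss has price $1$ for $\phi_f$ if and only if $z\mapsto\phi_f'(1/z)$ is convex.*

*(ii) $\rho(\mathcal L)=1$ if and only if $\mathcal L$ is proper.*

**Proof.** For $\kappa=1$, (4) says that $c\psi(r)$ is a subgradient of $\phi_f$ at $r$.

(i) Necessity follows from Lemma 1. For sufficiency, we check that $\hat\psi(z)=\phi_f'(1/z)$ meets the other conditions of that lemma. It vanishes at $1$ and is finite at $0+$ by (1). Also, $|r\phi_f'(r)|\le\phi_f(0)-\phi_f(r)\to0$ as $r\to0$. If $\hat\psi$ were affine near $1$, then $\phi_f$ would locally be a positive multiple of $r-1-\log r$, contradicting $\phi_f(r)=r\phi_f(1/r)$.

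(ii) By (2), $\phi_f(r)/r\to\psi(\infty)$, which is positive by (1). The subgradient condition therefore forces $c=1$. Then (4) reads
$$s\psi(r)+\psi(1/r)\le s\psi(s)+\psi(1/s),$$
which is properness with $t=r/(1+r)$ and $t_0=s/(1+s)$. ∎

The next theorem makes the obstruction in part (i) quantitative. Its example is chosen before the loss.

**Theorem 2.** *Let $\phi$ be a target that is twice differentiable at $1$, and let*
$$\Lambda(\phi)=\sup_{0<a<1}\frac{a\,\phi(a)}{2\phi''(1)(1-a)^2},$$
*with $\Lambda(\phi)=\infty$ if $\phi''(1)=0$. For every $R<\Lambda(\phi)$, there is one triple $(P,Q,Q')$ that satisfies $\mathbb E\phi(r)>R\,\mathbb E\phi(r')$ and is a trap for every admissible loss.*

**Proof.** Fix $a\in(0,1)$ and $0<\delta<1-a$. For small $\varepsilon>0$, set
$$p_1=\frac{\varepsilon a\delta^2}{(1+\delta)(1-a)^2},\qquad p_2=\varepsilon,\qquad r=(a,\,1+\delta,\,r_3),\qquad r'=(1,\,1+2\delta,\,r_3'),$$
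with $p_3,r_3,r_3'$ fixed by normalization. Then $r_3$ and $r_3'$ equal $1+O(\varepsilon)$. Moreover, $r_3\le1$ because $p_1(1-a)\le p_2\delta$.

Passing from $Q$ to $Q'$ adds the masses $d_1=p_1(1-a)$ and $d_2=\varepsilon\delta$ to the first two points. Our choice of $p_1$ gives
$$d_1\cdot\frac1a+d_2\cdot\frac1{1+\delta}=d_1+d_2.$$
For any admissible loss, $\hat\psi$ is convex, is strictly convex at $1$, and vanishes there. Hence
$$d_1\psi(a)+d_2\psi(1+\delta)>0.$$
The third point contributes $-(d_1+d_2)\psi(r_3)\ge0$, so the triple is a trap.

Finally, $\phi(r_3')=o(\varepsilon)$, and so
$$\liminf_{\varepsilon\to0}\frac{\mathbb E\phi(r)}{\mathbb E\phi(r')}\ge\frac{a\,\phi(a)}{(1+\delta)(1-a)^2}\cdot\frac{\delta^2}{\phi(1+2\delta)}.$$
As $\delta\to0$, we have $\phi(1+2\delta)/\delta^2\to2\phi''(1)$. Choosing $a$, then $\delta$, then $\varepsilon$ completes the proof. ∎

**Remark 1.** The Pearson-Vajda objective of L$k$GAN [2] is proportional to $\int|p-q|^k/(p+q)^{k-1}$, and hence to $\mathrm{JD}_f$ with $f(u)=|u-1|^k$. For $k>2$ we have $\phi_f''(1)=0$, so every admissible loss has infinite price for this divergence.

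We now treat the three families considered in [14].

### 3.1 VanillaGAN

The loss $\ell(t)=-\log t$ is proper, so VanillaGAN has price $1$. This does not follow from its JSD identity alone.

**Lemma 3.** *There is an admissible loss such that $V(D_Q,Q)=2\,\mathrm{JSD}(P\|Q)-2\log2$ for all $P,Q$, and $\rho(\mathcal L)=\infty$.*

**Proof.** Let $f=0$ on $[0,1]$ and $f(u)=u\log u+(2-u)\log(2-u)$ on $[1,2]$. This function is convex, and it is differentiable and strictly convex at $1$. Thus $\ell(t)=\log2-f(2t)/(2t)$ is admissible. The sum $f(u)+f(2-u)$ is the same as for $u\log u$, so Proposition 1 gives the identity. However, $\psi=0$ on $(0,1]$, so (4) fails at $s=1$ and $r<1$ for every $\kappa>0$. ∎

### 3.2 $\alpha$-GAN

The $\alpha$-loss is $\ell(t)=(1-t^k)/k$ with $k=1-1/\alpha$, understood as $-\log t$ when $k=0$. In the $(\alpha_D,\alpha_G)$-GAN, the generator uses this loss with $\alpha=\alpha_G$, and the optimal discriminator is $1/(1+r^{\alpha_D})$ [16, Theorem 1]. Let $\sigma(y)=1/(1+e^{-y})$. Up to a common positive factor, the score and the target of this system are
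$$\psi(r)=h(\alpha_D\log r),\qquad \phi(r)=r\psi(r)+\psi(1/r),\qquad\text{where } h(y)=\frac{(2\sigma(y))^k-1}{k}.$$
The following result covers the entire region with $\alpha_D>1$ in [16, Theorem 1].

**Theorem 3.** *If $\alpha_D\ge1$ and $\alpha_D/2<\alpha_G\le\alpha_D$, then*
$$\rho(\psi,\phi)=\frac{\alpha_G^2}{\alpha_D(2\alpha_G-\alpha_D)}.$$
*In particular, the $(1,\alpha)$-GAN has price $\alpha^2/(2\alpha-1)$ for $1/2<\alpha\le1$.*

**Proof.** Write $\alpha=\alpha_G$ and $\lambda=\alpha_D/\alpha\in[1,2)$. The claimed value is $1/(\lambda(2-\lambda))$. We have $k>-1$ and $1+\alpha_Dk=1+\alpha_D-\lambda>0$, so $r\psi(r)\to0$ as $r\to0$, and $\psi$ is a score.

*Upper bound.* Fix $s>1$. Let $W_s(y)=sh(y)+h(-y)$ and $y_*=\alpha\log s$. Since $h'(y)=2^k\sigma(y)^k\sigma(-y)$,
$$W_s'(y)=w(y)\sinh\frac{y_*-y}{2\alpha},\qquad w(y)=2^{k+1}\sqrt s\,\big(\sigma(y)\sigma(-y)\big)^{(k+1)/2}.$$
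Thus $W_s$ is maximized at $y_*$. Also $W_s(0)=0$, and $w$ decreases on $[0,\infty)$. Integrating over $[0,y_*]$ and over $[y_*,\lambda y_*]$ gives
$$W_s(y_*)\ge2\alpha w(y_*)\Big(\cosh\frac{y_*}{2\alpha}-1\Big),$$
$$W_s(y_*)-W_s(\lambda y_*)\le2\alpha w(y_*)\Big(\cosh\frac{(\lambda-1)y_*}{2\alpha}-1\Big).$$
The power series of $\cosh$ shows that $\cosh(\mu y)-1\le\mu^2(\cosh y-1)$ for $0\le\mu\le1$. Therefore
$$\phi(s)=W_s(\lambda y_*)\ge\lambda(2-\lambda)\max_yW_s(y).$$
This extends to $s<1$ through $W_s(y)=sW_{1/s}(-y)$, and to $s=1$ by continuity. In particular, $\phi$ is positive away from $1$ and is a target. Since $\phi(r)+\psi(r)(s-r)=W_s(\alpha_D\log r)$, inequality (4) holds with $c=\kappa=\lambda(2-\lambda)$.

*Lower bound.* Suppose that (4) holds. Set $s=1$, divide by $r$ and let $r\to\infty$. As $\phi(r)/r\to\psi(\infty)>0$, we obtain $\kappa\le c$.

Next, $h'(0)=1/2$ and $h''(0)=-1/(4\alpha)$, so
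$$\psi'(1)=\frac{\alpha_D}2,\qquad \phi''(1)=4\psi'(1)+2\psi''(1)=\frac{\alpha_D(2-\lambda)}2.$$
Put $r=1+\varepsilon$ and $s=1+\lambda\varepsilon$ in (4), divide by $\varepsilon^2\phi''(1)/2$, and let $\varepsilon\to0$. This yields
$$\kappa+\frac{2c(\lambda-1)}{2-\lambda}\le\lambda^2.$$
Since $c\ge\kappa$ and $\lambda\ge1$, it follows that $\kappa\le\lambda(2-\lambda)$. ∎

For $\alpha>1$, the $(1,\alpha)$-GAN generator loss is a positive multiple of the SL$k$GAN loss with $k=1-1/\alpha$, which we consider next.

### 3.3 Shifted L$k$GANs and LSGANs

The SL$k$GAN of [14] uses $\ell(t)=1-t^k$ with $k>0$. Put
$$x=\frac{r-1}{r+1},\qquad u=1+x,\qquad v=1-x.$$
Up to a common positive factor, its score and target are
$$\psi_k(r)=u^k-1,\qquad \phi_k(r)=2^k\frac{1+r^{k+1}}{(1+r)^k}-1-r=(1+r)F(x),$$
where $F(x)=\frac12(u^{k+1}+v^{k+1})-1$. Differentiation gives
$$\phi_k'(r)=\psi_k(r)+\tfrac k2\,v\,(u^k-v^k),\qquad \phi_k''(r)=k(k+1)2^k\frac{1+r^{k-1}}{(1+r)^{k+2}}. \tag{5}$$
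In particular, $\psi_k(r)$ lies between $0$ and $\phi_k'(r)$.

Let $\Delta(r)=(r-1)^2/(r+1)=(1+r)x^2$, so that $\phi_1=\Delta$ and $\phi_2=3\Delta$. For $k\ge2$, the function $F''(x)=\frac{k(k+1)}2(u^{k-1}+v^{k-1})$ is nondecreasing in $|x|$, and hence so is $F(x)/x^2$. This gives
$$\tfrac{k(k+1)}2\,\Delta\le\phi_k\le(2^k-1)\,\Delta\qquad(k\ge2). \tag{6}$$

**Theorem 4.** *Let $\rho_k=\rho(\psi_k,\phi_k)$ and*
$$m_k=2^k\min_{s\ge0}\frac{1+s^{k+1}}{(1+s)^k}-1.$$
*Then $\rho_k\ge(2^k-1)/m_k$ for all $k>0$, with equality for $k=1$ and for all $k\ge2$. For $k\ge2$, we have $1-\frac1{k(k+1)}\le m_k<1$. For $0<k\le1$, we have $\rho_k\le1+2k$.*

**Proof.** Note that $m_k=\min_s(\phi_k(s)+s)$. This lies in $(0,1)$ because $\phi_k(0)>0$ and $\phi_k(1)=\phi_k'(1)=0$.

*Lower bound.* Suppose that (4) holds. Dividing by $s$ and letting $s\to\infty$ gives $c\psi_k(r)\le2^k-1$ for all $r$, so $c\le1$. Letting $r\to0$ in (4) gives $\kappa(2^k-1)\le\phi_k(s)+cs$ for all $s$. Hence $\kappa\le m_k/(2^k-1)$.

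*The case $k\ge2$.* Let $\kappa=m_k/(2^k-1)$, so that $\kappa\phi_k\le m_k\Delta$ by (6). For fixed $r$, the set of slopes
$$I_r=\{y:\ \kappa\phi_k(r)+y(s-r)\le\phi_k(s)\text{ for all }s>0\}$$
is an interval containing $\phi_k'(r)$. We show that it contains $\psi_k(r)$, which is (4) with $c=1$. By (5), it suffices to find an element of $I_r$ between $0$ and $\psi_k(r)$.

If $r\ge1$, take $y=\Delta'(r)=2x-x^2$. Then $0\le y\le2x\le\psi_k(r)$, and
$$\kappa\phi_k(r)+y(s-r)\le\Delta(r)+\Delta'(r)(s-r)\le\Delta(s)\le\phi_k(s).$$

If $r<1$, take $y=-\tau$ with $\tau=1-r$. Since $u^k\le u^2\le r$, we have $\psi_k(r)\le y\le0$. Define
$$N(\tau)=\sup_s\,[\tau(1-s)-\phi_k(s)].$$
Because $\Delta(r)=\tau^2/(1+r)$, the inclusion $y\in I_r$ will follow from
$$\frac{m_k}{1+r}\le1-\frac{N(\tau)}{\tau^2}. \tag{7}$$
Only $s\le1$ matters in the supremum, and there (6) gives $\phi_k(s)\ge\frac{k(k+1)}4(1-s)^2$. Thus
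$$N(\tau)\le\frac{\tau^2}{k(k+1)}\le\frac{\tau^2}6.$$
This proves (7) for $r\ge1/5$. It also shows that $n:=N(1)=1-m_k$ is at most $1/(k(k+1))$. For $r<1/5$, we use $N(\tau)\le\tau n$, which holds because $\phi_k\ge\tau\phi_k$. Then (7) follows from
$$(1+r)\Big(1-\frac n{1-r}\Big)-(1-n)=r\Big(1-\frac{2n}{1-r}\Big)\ge0.$$

*The case $k=1$.* Here $m_1=4\sqrt2-5$. For every real $y$, the line $s\mapsto2y(s-1)-y^2(s+1)$ lies below $\Delta$. Choose $y=\omega x$ with $\omega=1/(1+\sqrt{1-x})\in[\sqrt2-1,1]$. The line then has slope $2y-y^2=x=\psi_1(r)$, and its value at $r$ is $\omega(2-\omega)\Delta(r)\ge m_1\Delta(r)$. This is (4) with $c=1$ and $\kappa=m_1$.

*The bound for $0<k\le1$.* If $r<1$, then $u^k+v^k\le2$ and $v\le2$ give $v(v^k-u^k)\le4(1-u^k)$. If $r>1$, then $u^{k+1}+v^{k+1}\ge2$ gives $v(u^k-v^k)\le2(u^k-1)$. By (5), $\psi_k(r)=\omega\phi_k'(r)$ for some $\omega\in[\frac1{1+2k},1]$. Multiplying the tangent inequality for $\phi_k$ at $r$ by $\omega$ gives (4) with $c=1$ and $\kappa=1/(1+2k)$. ∎

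**Remark 2.** The cases $k=1$ and $k=2$ have the same divergence up to scale, but $\rho_1\approx1.52$ and $\rho_2=3/(8\sqrt3-13)\approx3.50$. For $k=15$, the largest order tested in [14], the price lies between $32767$ and $32905$.

**Remark 3.** An equilibrium minimizes $\mathbb E\,\Psi(r)$ with $\Psi(r)=\int_1^r\psi$. This is the divergence identified in [13, 17]. Comparing the two divergences gives $\rho\le\sup(\phi/\Psi)\cdot\sup(\Psi/\phi)$, but this bound is not sharp. For $k=1$, the limits $r\to0$ and $r\to\infty$ show that it is at least $1/(2\log2-1)\approx2.59$.

One might hope to minimize the SL$k$GAN divergence with a better admissible loss. The next result shows that only a polynomial factor can be gained.

**Theorem 5.** *For $k>0$, no admissible loss has price $1$ for $\phi_k$. Moreover, as $k\to\infty$,*
$$\inf_{\psi}\rho(\psi,\phi_k)=(1+o(1))\,\frac{2^k}{e\,k^3},$$
*where the infimum is over the scores of admissible losses. For each $k$, a single three-point example gives the lower bound for all of these losses.*

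**Proof.** The function $z\mapsto\phi_k'(1/z)$ is convex exactly when $r^2\phi_k''(r)$ is nondecreasing. By (5), the latter function is positive and tends to $0$ as $r\to\infty$. Corollary 1 gives the first claim.

Since $\phi_k''(1)=k(k+1)/2$ and $\phi_k(1/k)\sim2^k/e$, the choice $a=1/k$ gives
$$\Lambda(\phi_k)\ge(1+o(1))\,\frac{2^k}{ek^3}. \tag{8}$$
Theorem 2 now gives the lower bound. A matching loss is constructed in Appendix A. ∎

## 4. An Example of Mode Collapse

A large ratio between two small divergences might be harmless. We now show that the gap can amount to the loss of a fixed fraction of the data. We write $\mathrm{TV}(P,Q)=\frac12\int|p-q|$.

**Proposition 2.** *Consider SL$k$GAN with $k>0$. Let $0<b<1$ and $\varepsilon_0=(1-b)(1+b)^{-k}$.*

*(i) If $\varepsilon_0<\varepsilon<1-b$, then for all small $\xi>0$ the triple*
$$P=(b,\ 1-b-\xi^2,\ \xi^2),\qquad Q=(1-2\xi,\ \xi,\ \xi),\qquad Q'=(b,\ 1-b-\varepsilon,\ \varepsilon)$$
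*is a trap, and $\mathrm{TV}(P,Q')\le\varepsilon$.*

*(ii) If $\varepsilon<\varepsilon_0$, there is $\xi_0>0$ with the following property. For all $P$ and all $\mathcal G$ containing some $Q'$ with $\mathrm{TV}(P,Q')\le\varepsilon$, every equilibrium satisfies $Q(A)\le1-\xi_0$ whenever $P(A)=b$.*

**Proof.** Let $t=q/(p+q)$. The left side of (3) is a positive multiple of $\int(q'-q)t^k$.

(i) As $\xi\to0$, we have $t\to(\frac1{1+b},0,1)$, so this integral tends to $\varepsilon-\varepsilon_0>0$. Also $\mathrm{TV}(P,Q')=\varepsilon-\xi^2$.

(ii) Let $g(t)=(2t-1)t^k$. At an equilibrium,
$$\int(p+q)\,g(t)=\int(q-p)t^k\le\int(q'-p)t^k\le\varepsilon.$$
The function $g$ is convex on $[\frac12,1]$. Continuing it to $[0,\frac12]$ by its tangent $2^{-k}(2t-1)$ gives a convex minorant of $g$.

Suppose that $Q(A)=1-\xi\ge b$. On $A$, apply Jensen's inequality to this minorant. On $A^c$, the inequality $pt\le q$ gives $\int_{A^c}pt^k\le\xi^{\min\{k,1\}}$. Therefore
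$$\varepsilon\ge(1-\xi-b)\Big(\frac{1-\xi}{1-\xi+b}\Big)^k-\xi^{\min\{k,1\}}.$$
The right side tends to $\varepsilon_0$ as $\xi\to0$, which proves the claim. ∎

For a concrete case, take $k=15$, $b=1/2$, $\varepsilon=0.0013$ and $\xi=10^{-4}$. Then
$$\int(q'-q)t^{15}\ge-\tfrac12\big(\tfrac23\big)^{15}+0.0012\,(1-0.0015)>0,$$
so the triple is a trap. Start the generator at $Q'$, which is within $0.0013$ of the data in total variation. By Lemma 2, training with a perfect discriminator moves it to $Q$, which gives probability $10^{-4}$ to a mode carrying half of the data. The Jensen-$f$-divergence, as a fraction of its supremum $\phi_k(0)$, rises from at most $0.0013$ to more than $0.24$.

## 5. Conclusion

The Jensen-$f$-divergence identity of [14] extends to exact minimization at equilibrium only for proper losses. For the other losses, Theorem 1 gives the best possible approximation factor. This factor is unbounded for the $(1,\alpha)$-GAN as $\alpha\downarrow1/2$ and exponential for SL$k$GAN. In the latter case, every admissible loss incurs an exponential factor. The cause is the concavity hypothesis that makes $f$ convex: without it, the score $\phi_f'$, which corresponds to the usual $f$-GAN update [13], has price $1$.

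These are worst-case statements about population losses and unrestricted discriminators, and they do not contradict the image experiments of [14]. We have not found a closed form for $\rho_k$ when $0<k<2$ and $k\ne1$.

## Appendix A. The Upper Bound in Theorem 5

Let $k\ge2$, and write $\Phi=\phi_k/\phi_k''(1)$ and $\Lambda=\Lambda(\phi_k)$. The formula for $F''$ gives $\Delta(r)\le\Phi(r)\le(1+|x|)^k\Delta(r)$. In particular,
$$\Phi(r)\le(8/5)^k(r-1)^2\qquad\text{for }\tfrac14\le r\le4. \tag{9}$$

**The size of $\Lambda$.** By (9), values $a\ge1/4$ contribute at most $(8/5)^k$ to the supremum defining $\Lambda$. For $a\le1/4$ we have $(1-a)^{-2}\le(1+a)^3$, and so
$$\frac{a\,\Phi(a)}{2(1-a)^2}\le\frac{2^k(1+4^{-k})}{k(k+1)}\;a(1+a)^{3-k}.$$
For $k>4$, the last factor is maximized over $a>0$ at $a=1/(k-4)$, where it equals $(1+o(1))/(ek)$. Together with (8), this shows that $\Lambda\sim2^k/(ek^3)$.

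**The loss.** Fix $0<\eta<1/4$, let $\gamma=2(1-2\eta)>1$, and define $\psi(r)=\hat\psi(1/r)$ by
$$\hat\psi(z)=\gamma\big(1-\min\{z,k^2\}\big)+2\eta\,(1-z)_++k^2(1-2z)_+ .$$
By Lemma 1, this is the score of an admissible loss, and $|\psi|\le2k^2$. We show that for large $k$, inequality (4) holds for the target $\Phi$ with
$$c=1,\qquad \kappa=\frac{(1-\eta)(1-2\eta)}{\Lambda}.$$
Equivalently, we show that $\kappa\Phi(r)\le T(r)$, where
$$T(r)=\psi(r)(r-1)-M(\psi(r)),\qquad M(y)=\sup_s\,[y(s-1)-\Phi(s)].$$

**A lower bound on $T$.** The values $\Phi(1\pm\eta^2)$ grow exponentially in $k$. For large $k$, convexity therefore gives $\Phi(s)\ge2k^2|s-1|$ whenever $|s-1|\ge\eta^2$. For $|y|\le2k^2$, the supremum defining $M$ can thus be restricted to $|s-1|\le\eta^2$. On that interval $\Phi(s)\ge(s-1)^2/(2+\eta^2)$, so
$$M(y)\le\min\Big\{\eta^2|y|,\ \frac{2+\eta^2}4\,y^2\Big\}.$$
When $|r-1|\ge\eta$, we use the first bound. When $|r-1|\le\eta$, we use the second together with $|\psi(r)|\le2(1-\eta)|r-1|$. This gives
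$$T(r)\ge\begin{cases}(1-\eta)\,\psi(r)(r-1),&|r-1|\ge\eta,\\[2pt] \frac\eta2\,\psi(r)(r-1),&\text{for all }r.\end{cases}$$

**Verification.** There are three ranges of $r$.

- If $1/4\le r\le4$, then $\psi(r)(r-1)\ge(r-1)^2/4$, so $T(r)\ge\eta(r-1)^2/8$. The claim follows from (9), since $\kappa(8/5)^k\to0$.
- If $r\le k^{-2}$ or $r\ge4$, then $|\psi(r)|\ge k^2/2$, so $T(r)\ge k^2|r-1|/4$. The claim follows from (1), since $\kappa\Phi(0)=O(k)$.
- If $k^{-2}\le r\le1/4$, the definition of $\Lambda$ gives
$$T(r)\ge(1-\eta)\gamma\,\frac{(1-r)^2}r\ge\frac{(1-\eta)\gamma}{2\Lambda}\,\Phi(r)=\kappa\Phi(r).$$

By Theorem 1, $\rho(\psi,\phi_k)\le\Lambda/((1-\eta)(1-2\eta))$ for all large $k$. Letting $\eta\to0$ completes the proof. ∎
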